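\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cH}{\mathcal H}\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}
\newcommand{\cF}{\mathcal F}\newcommand{\cA}{\mathcal A}
\newcommand{\Rep}{\mathcal{R}ep}\newcommand{\Add}{\mathcal{A}dd}
\newcommand{\Rem}{\mathcal{R}em}\newcommand{\Lrn}{\mathsf{Lrn}}
\newcommand{\Risk}{\mathrm{Risk}}\newcommand{\wk}{\mathrm{wk}}
\newcommand{\Ex}{\operatorname*{\mathbb E}}\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}\newcommand{\dend}{\hfill$\Diamond$}

\title{The cost of proper learning and of small ensembles\\ under instance-targeted poisoning}
\author{Claude}
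\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Karbasi and Mahmoody gave two general defenses against instance-targeted poisoning. The first trains one model on a secret random sub-sample. It keeps the learner proper, but squares its sample complexity. The second takes a majority vote over many models. We show that the squaring is unavoidable for multiclass learning, and we determine the trade-off between the two defenses up to logarithmic factors.

For every fixed $r$ and every $d$, we construct a countable class that is properly learnable from $\widetilde O(d/\eps)$ clean examples. If an adversary replaces $b\ge r$ examples, then learning this class by a majority of $2r-1$ or $2r$ of its hypotheses takes $\widetilde\Theta(bd/\eps^{1+1/r})$ examples. In particular, proper learning takes $\widetilde\Theta(bd/\eps^2)$ examples, while $\widetilde O(bd/\eps)$ suffice for improper learning. The lower bounds hold in the realizable setting, for computationally unbounded learners with private coins, and with correctly labeled poison. A single inserted example already raises the optimal proper error on $m$ examples from $O(d\log m/m)$ to $\Omega(\sqrt{d/m})$.
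\end{abstract}

\section{Introduction}

A learner is given labeled examples and must predict the label of a new instance. In an \emph{instance-targeted} poisoning attack, an adversary sees that instance first and edits a few training examples so that this one prediction fails. Low overall error is no protection, since the adversary may use a different edit for every target.

Gao, Karbasi and Mahmoody~\cite{GKM} proved that every PAC learnable class, over any label set, remains learnable when a vanishing fraction of the data is poisoned. They gave two reductions. Their Theorem~3.3 runs the given learner on a random sub-sample that is too small to be likely to contain poison. It works against \emph{weak} adversaries, who do not see the learner's coins, and it returns a single hypothesis from the class whenever the given learner does. Their Theorem~3.4 returns a majority vote over many hypotheses.

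The first reduction is expensive. If $n$ clean examples suffice, it asks for about $bn^2$ examples to tolerate $b$ poisoned ones. With $n\approx1/\eps$, this is $b/\eps^2$. A well-tuned vote needs only about $b/\eps$~\cite{HKMMM}.

\paragraph{Problem setup.}
We study realizable classification with a class $\cH$, under the $0$-$1$ loss and against weak adversaries. The learner must return the majority vote of at most $t$ hypotheses from $\cH$, so $t=1$ is proper learning. We restrict only the output. The learner may use all of its data and any amount of computation to choose the voters.

\paragraph{Main questions.}
Sub-sampling discards almost all of the data. Can a better proper learner avoid the extra factor $1/\eps$? If not, how many voters does it take to remove this factor?

\paragraph{Our contribution.}
For all $d,r\ge1$ we construct a class $\cH_{d,r}$ with countably many instances, labels and hypotheses. Without attacks it is properly learnable from $\widetilde O(d/\eps)$ examples (Theorem~\ref{thm:clean}). Throughout, a tilde hides factors polynomial in $r$ and $\log(d/\eps)$.

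\emph{Proper learning.} Every proper learner for $\cH_{d,1}$ needs $\widetilde\Omega(bd/\eps^2)$ examples against $b$ replacements (Theorem~\ref{thm:rep}). Taking $d=1$ shows that the quadratic bound of~\cite{GKM} cannot be improved in general, apart from logarithms. The same class is improperly learnable under attack from $\widetilde O(bd/\eps)$ examples. So neither properness nor robustness is expensive alone.

\emph{Ensembles of every size.} For $b\ge r$, $t\in\{2r-1,2r\}$ and small $\eps$, the sample complexity of $\cH_{d,r}$ with $t$ voters is
\[
\widetilde\Theta\left(\frac{bd}{\eps^{1+1/r}}\right).
\]
The upper bound is attained by training the voters on independent sub-samples (Theorem~\ref{thm:upper}). The optimal exponents for $1,3,5,\dots$ voters are thus $2,\frac32,\frac43,\dots$, and no fixed number of voters is as good as a large ensemble.

\emph{Adding attacks.} Inserting only $r$ correctly labeled examples among $m$ forces expected error $\Omega((d/m)^{r/(r+1)})$ on every learner with at most $2r$ voters (Theorem~\ref{thm:add}). Neither $r-1$ insertions nor removals have this effect (Remark~\ref{rem:weaker}).

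Our classes have infinitely many labels, which the theorems of~\cite{GKM} allow. The lower bounds are not claimed for binary classes.

\subsection{Related work}

Hanneke, Karbasi, Mahmoody, Mehalel and Moran~\cite{HKMMM} showed that the optimal realizable error for binary classes of VC dimension $d$ is $\Theta(db/m)$. Their general learner is a majority vote. They also gave proper learners with error linear in $b/m$ for classes of finite projection number. Their lower bound applies to all learners, so it does not separate proper from improper ones. Chornomaz, Koren, Moran and Waknine~\cite{CKMW} showed that the optimal \emph{agnostic} excess error is $\sqrt{db/m}$ up to logarithms. That square root comes from label noise, which is absent here.

Blum, Hanneke, Qian and Shao~\cite[Theorem~15]{BHQS} used sub-sampling to learn VC classes properly from about $bd/\eps^2$ examples against $b$ clean-label insertions. Certified defenses based on voting were developed by Levine and Feizi~\cite{LF} and by Jia, Cao and Gong~\cite{JCG}. Blanc~\cite{Blanc} showed that optimal error under \emph{non-targeted} noise requires improper learners. We know of no earlier realizable lower bound against weak adversaries that exceeds $b$ times the clean proper sample complexity by a power of $1/\eps$.

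Our construction borrows three ideas. Labels that name the hypothesis producing them come from Daniely et al.~\cite{DSBS,DS}. The latter paper uses them to build learnable classes with no proper learner at all, whereas we must keep proper learning easy. Finite complexes of large dimension without empty squares were constructed by Januszkiewicz and \'Swi\k{a}tkowski~\cite{JS} and brought into multiclass learning by Brukhim et al.~\cite{BCDMY}. We derive the version we need from a theorem of Otto~\cite{Otto12}. Finally, Stemmer and Tsfadia~\cite{ST} prove lower bounds for private learning using a hidden chain in which each member is unpredictable from the others. Our hidden clique plays a similar role.

\section{Definitions}

\paragraph{Basic definitions and notation.}
We write $[n]=\{1,\dots,n\}$. Let $\cH\subseteq\cY^\cX$. The risk of $h$ under a distribution $D$ on $\cX\times\cY$ is $\Risk(h,D)=\Pr_{(x,y)\sim D}[h(x)\ne y]$, and $D$ is \emph{realizable} if some $h\in\cH$ has risk zero. A learner $\Lrn$ is a randomized map from sequences of examples to predictors. It may know the sample size, the budget and the desired accuracy. In a graph, $N[v]$ consists of the vertex $v$ and its neighbors.

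\paragraph{Adversary classes.}
As in~\cite{GKM}, the sets $\Rep_b(\cS)$, $\Add_b(\cS)$ and $\Rem_b(\cS)$ contain the sequences obtained from $\cS$ by respectively replacing, adding or removing at most $b$ examples, and then reordering.

\begin{definition}[Weak targeted-poisoning risk~\cite{GKM}]
For an adversary class $\cA_b$ and an example $e=(x,y)$, let
\[
\ell^{\wk}_{\cA_b}(\cS,e)=\sup_{\cS'\in\cA_b(\cS)}\Pr[\Lrn(\cS')(x)\ne y],
\qquad
\Risk^{\wk}_{\cA_b}(\cS,D)=\Ex_{e\sim D}\big[\ell^{\wk}_{\cA_b}(\cS,e)\big].
\]
The probability is over the learner's coins.\dend
\end{definition}

\begin{definition}[Learners with $t$ voters]
An \emph{ensemble} is a nonempty finite sequence of hypotheses in $\cH$, called its members. It predicts the label given by more than half of its members, and predicts $\bot\notin\cY$ if there is none. A \emph{$t$-learner} always returns an ensemble with at most $t$ members. The $1$-learners are the proper learners.\dend
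\end{definition}

\begin{definition}[Sample complexity under attack]
Let $m_t(\eps,b)$ be the least $m$ for which some $t$-learner satisfies
$\Pr_{\cS\sim D^m}[\Risk^{\wk}_{\Rep_b}(\cS,D)>\eps]\le 1/150$
for every realizable $D$.\dend
\end{definition}

\section{Our results}

We first record what sub-sampling and voting achieve for an arbitrary class. We then construct $\cH_{d,r}$, show that it is easy to learn without attacks, and prove the lower bounds.

\subsection{Learning with small ensembles}

The following is a routine extension of the sub-sampling arguments of~\cite{GKM,BHQS}.

\begin{theorem}[Voting over independent sub-samples]\label{thm:upper}
Suppose a proper learner for $\cH$ has expected risk at most $\alpha$ on $n$ examples from any realizable distribution. For all $r\ge1$ and $m\ge n$ there is a $(2r-1)$-learner such that, for every realizable $D$ and $\cA_b\in\{\Rep_b,\Add_b\}$,
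\[
\Ex_{\cS\sim D^m}\big[\Risk^{\wk}_{\cA_b}(\cS,D)\big]\le 2r\alpha+\left(\frac{4nb}{m}\right)^r.
\]
\end{theorem}

\begin{proof}
Train each member on an independent, uniformly random ordered tuple of $n$ distinct positions. Let $F(\cS,e)$ be the probability that a member trained in this way on the clean sample errs on $e$. Then $\Ex_{\cS,e}F(\cS,e)\le\alpha$.

Fix $\cS$, $e$ and $\cS'\in\cA_b(\cS)$. Call a member \emph{hit} if its tuple contains an example supplied by the adversary. Members are hit independently, each with probability at most $nb/m$. A tuple of original examples is no more likely to be drawn from $\cS'$ than from $\cS$. So the probability that a given member is not hit and errs on $e$ is at most $F(\cS,e)$.

If the ensemble errs, at least $r$ members err. Then either $r$ members are hit, or some member errs without being hit. Hence
$\ell^{\wk}_{\cA_b}(\cS,e)\le\binom{2r-1}{r}(nb/m)^r+(2r-1)F(\cS,e)$, and we take expectations.
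\end{proof}

\begin{remark}[Attacks for which the second term disappears]\label{rem:weaker}
If $b<r$ and $m\ge(2r-1)n$, we can use random disjoint tuples. Fewer than $r$ members are then hit, and the bound becomes $2r\alpha$. Under $\Rem_b$, a random tuple from $\cS'$ is a random tuple from $\cS$ conditioned on an event of probability at least $1-nb/m$. So one member achieves expected risk $2\alpha$ as soon as $m\ge2nb$.
\end{remark}

\subsection{A class that is easy to learn without attacks}

Here is the idea for proper learners. The data lie on a hidden clique of a known graph. A small fraction $\gamma$ of the examples are \emph{keys}, and the rest are \emph{locks}. To get error much below $\gamma$, the learner has to return the hypothesis attached to one of the keys it has seen. That hypothesis errs only on the few locks that the key fits. The adversary plants a key that fits the target lock, and this key looks like any other. It is chosen with probability about $b/(\gamma m)$, so the error is about $\min\{\gamma,b/(\gamma m)\}$.

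The difficulty is that the class must be properly learnable under \emph{all} realizable distributions, including those spread over many cliques. A few vertices must therefore almost determine their common neighbors, and yet a sample from a clique must not reveal its other vertices. The next lemma, proved in Appendix~\ref{app}, provides both properties.

\begin{lemma}[Hidden cliques]\label{lem:graph}
Let $T$ be a finite set of types and let $q\ge1$ be an integer. There is a finite graph whose vertices have types in $T$, with no edge between vertices of the same type, and there is a random clique $\theta=(\theta(\tau))_{\tau\in T}$ in it, with $\theta(\tau)$ of type $\tau$, such that:
\begin{enumerate}
\item[(a)] Two distinct non-adjacent vertices have at most one common neighbor of each type.
\item[(b)] For each $\tau$, conditioned on any values of the other coordinates, $\theta(\tau)$ takes each value with probability at most $1/q$.
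\end{enumerate}
\end{lemma}

\begin{definition}[The class $\cH_{d,r}$]
For each integer $K\ge2$, called a \emph{level}, put
\[
L=10rK^{2r+2},\qquad T=[L]\sqcup[L]^r,\qquad M=|T|,\qquad q=40rM.
\]
Let $V_K$ be the vertex set of the graph in Lemma~\ref{lem:graph}. Vertices with type in $[L]$ are \emph{keys}, and vertices with type in $[L]^r$ are \emph{locks}. A key of type $a$ \emph{fits} a lock of type $c=(c_1,\dots,c_r)$ if $a\in\{c_1,\dots,c_r\}$. We use the same word for the types. Let $\cF_K$ consist of the following subsets of $V_K$.
\begin{enumerate}
\item[(F1)] For each lock $u$, the locks in $N[u]$.
\item[(F2)] For each key $v$, the set $N[v]$ without the locks that $v$ fits.
\item[(F3)] For each key $v$ and adjacent lock $u$ that it fits, the set $N[v]\cap N[u]$.
\item[(F4)] For each $j\in[K]$, the set $U_j$ of all vertices except the locks whose type has a coordinate congruent to $j$ modulo $K$.
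\end{enumerate}
The vertices $u,v$ in (F1)--(F3) are the \emph{centers} of the set. Each set is contained in $N[z]$ for each of its centers $z$.

The domain is $\cX=\bigcup_{K\ge2}\cX_K$, where $\cX_K=\{K\}\times[d]\times V_K$. We call $\{K\}\times\{i\}\times V_K$ \emph{copy $i$} of level $K$. For each $K$ and $A_1,\dots,A_d\in\cF_K$, the class $\cH_{d,r}$ contains the level-$K$ hypothesis
\[
h(x)=\begin{cases}
\star & \text{if } x=(K,i,v)\text{ and }v\in A_i,\\
A_i & \text{if } x=(K,i,v)\text{ and }v\notin A_i,\\
K & \text{if } x\notin\cX_K.
\end{cases}
\]
The symbol $\star$, the sets and the integers are distinct labels.\dend
\end{definition}

\begin{theorem}[Proper learning without attacks]\label{thm:clean}
There are an absolute constant $C$ and a deterministic proper learner for $\cH_{d,r}$ such that for every realizable $D$, with probability at least $1-\delta$ over $\cS\sim D^m$,
\[
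\Risk(\Lrn(\cS),D)\le C\,\frac{r^2d\log(2rm)+\log(1/\delta)}{m}.
\]
In particular, its expected risk is $O(r^2d\log(2rm)/m)$.
\end{theorem}

\begin{proof}
We give a sample compression scheme in the sense of Littlestone and Warmuth~\cite{LW}. The first example determines the level $K$ of the target. Indeed, either its label is the integer $K$, or its label is not an integer and its instance is in $\cX_K$. All level-$K$ hypotheses are correct outside $\cX_K$.

For each copy $i$, we pick $A_i$ from a short list determined by $K$, $m$ and at most two examples. Let $W$ be the set of vertices appearing in the sample in copy $i$. We use the first case that applies.
\begin{enumerate}
\item Some example in copy $i$ is labeled by a set. This is the target's set, and we take it. In the other cases all labels in copy $i$ are $\star$, so any $A_i\supseteq W$ is consistent.
\item $K>rm$. Each vertex is missed by at most $r$ of the sets $U_j$, so one of $U_1,\dots,U_{rm+1}$ contains $W$.
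\item $W$ is a clique. If it is empty, take $U_1$. If it contains only locks, take the set (F1) of any one of them. Otherwise choose a key $v\in W$. If $v$ fits no lock in $W$, take its set (F2). If $v$ fits $u\in W$, take $N[v]\cap N[u]$.
\item $W$ contains distinct non-adjacent vertices $z,z'$. Every center of the target's set is a common neighbor of $z$ and $z'$, and there are at most $M$ of these by Lemma~\ref{lem:graph}(a). List all sets whose centers are among them, and all the $U_j$. This list has at most $M+M^2+K$ entries and includes the target's set. Take an entry that contains $W$.
\end{enumerate}
In the last case $K\le rm$, so $\log M=O(r^2\log(2rm))$. Thus a pair of examples determines, over all four cases, a list of at most $\Lambda$ sets, where $\log\Lambda=O(r^2\log(2rm))$.

The output is consistent with $\cS$. It is one of at most $\Lambda^d$ hypotheses determined by the examples at some $2d+1$ positions, with repetitions allowed. For fixed positions, these hypotheses are independent of the remaining examples. So the probability that the output has risk above $\alpha$ is at most
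$m^{2d+1}\Lambda^d e^{-\alpha(m-2d-1)}$.
This proves the claim for $m\ge4d+2$. For smaller $m$ it is trivial if $C$ is large enough.
\end{proof}

Apply Theorem~\ref{thm:upper} with $r'$ in place of $r$, with $\alpha=\eps/(600r')$ and with $m\ge4nb(300/\eps)^{1/r'}$. The expected risk under attack is then at most $\eps/150$. By Markov's inequality, $\cH_{d,r}$ satisfies, for all $r',b\ge1$ and $\eps\le1/2$,
\begin{equation}\label{eq:upper}
m_{2r'-1}(\eps,b)=O\left(r^2r'\log\frac{rr'd}{\eps}\cdot\frac{bd}{\eps^{1+1/r'}}\right).
\end{equation}
For $r'=\lceil\log_2(1/\eps)\rceil$ this is $\widetilde O(bd/\eps)$.

\subsection{Limits under replacing attacks}

Our main theorem matches~\eqref{eq:upper} at $r'=r$.

\begin{theorem}[Limits of proper learners and small ensembles]\label{thm:rep}
There is an absolute constant $c_0>0$ such that for all $d,r\ge1$ and $0<\eps\le(r+1)^{-r}/150$, the class $\cH_{d,r}$ satisfies
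\[
m_{2r}(\eps,b)\ge \frac{c_0\,d}{\eps^{1+1/r}}\quad\text{if }b\ge r,
\qquad
m_{2r}(\eps,b)\ge \frac{c_0\,bd}{r\,\eps^{1+1/r}}\quad\text{if }b\ge4\log_2\frac1\eps.
\]
The attacks use only examples labeled by the target hypothesis.
\end{theorem}

Before the proof, we show that an ensemble built from part of the hidden clique has one of two weaknesses. Fix a level $K$ and a copy $i$. We identify a vertex $v$ with the example $((K,i,v),\star)$, so a predictor \emph{errs on $v$} if it does not output $\star$ there.

\begin{definition}[Blind and fragile ensembles]
A hypothesis or ensemble is \emph{blind} if it errs on every key. Given $\theta$ and key types $a_1,\dots,a_k$ with $0\le k\le r$, an ensemble is \emph{fragile at $(a_1,\dots,a_k)$} if
\[
\Pr_{c_{k+1},\dots,c_r\in[L]}\big[\text{it errs on the lock }\theta(a_1,\dots,a_k,c_{k+1},\dots,c_r)\big]\ge\tfrac12K^{k-r},
\]
where the $c_j$ are independent and uniform. A set $I\subseteq T$ is \emph{admissible} if it has at most $K^{2r+1}$ lock types, and none of its key types fits any of its lock types.\dend
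\end{definition}

\begin{lemma}\label{lem:core}
Fix an admissible $I$. Suppose an ensemble with at most $2r$ members is computed from $\theta|_I$ and from randomness independent of $\theta$. With probability at least $9/10$, either the ensemble is blind, or there is a set $Q\subseteq I$ of at most $r$ key types such that the ensemble is fragile at every ordering of $Q$.
\end{lemma}

\begin{proof}
Condition on $\theta|_I$ and the extra randomness, which fixes the ensemble. Call a vertex \emph{seen} if it belongs to $\theta|_I$. A member of another level is blind, and so is a member whose set $A_i$ is of kind (F1). Since $I$ is admissible, a set of kind (F3) has an unseen center. So for each member that is not blind, one of the following holds:
\begin{enumerate}
\item[(i)] $A_i$ is the set (F2) of a seen key;
\item[(ii)] $A_i=U_j$ for some $j$;
\item[(iii)] $A_i\subseteq N[z]$ for an unseen vertex $z$.
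\end{enumerate}
Assign each such member to one of these cases.

\emph{Unseen centers do not help.} Let $z$ be unseen, of type $\tau'$, and let $\tau\notin I$. We claim that $\Pr[\theta(\tau)\in N[z]]\le2/q$. First, $\Pr[\theta(\tau')=z]\le1/q$: it is zero if $\tau'\in I$, and otherwise we use Lemma~\ref{lem:graph}(b). If $\tau=\tau'$, this proves the claim. If $\tau\ne\tau'$, condition on all coordinates except $\tau$, and suppose $\theta(\tau')\ne z$. The possible values of $\theta(\tau)$ are pairwise non-adjacent, and all are adjacent to $\theta(\tau')$. By Lemma~\ref{lem:graph}(a), at most one of them is also adjacent to $z$. That value has probability at most $1/q$, which proves the claim.

By a union bound, with probability at least $1-2r\cdot M\cdot2/q=9/10$, every member in case (iii) errs on $\theta(\tau)$ for every $\tau\notin I$. Assume this from now on.

\emph{Defeating half of the members.} Let $t\le2r$ be the size of the ensemble. If at least $t/2$ members are blind, so is the ensemble. Otherwise select $\lceil t/2\rceil\le r$ members that are not blind. Let $Q$ contain the types of the keys they use in case (i), and let $R$ contain the indices they use in case (ii). With $k=|Q|$, we have $|R|\le r-k$.

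Let $c$ be a lock type that starts with any ordering of $Q$ and has its other $r-k$ coordinates uniform. Since $K$ divides $L$, with probability at least $K^{k-r}$ every $j\in R$ is congruent to one of those coordinates. If this happens and $c\notin I$, all selected members err on $\theta(c)$, and hence the ensemble does. For $k\ge1$, admissibility gives $c\notin I$. For $k=0$, we have $\Pr[c\in I]\le K^{2r+1}/L^r\le\frac12K^{-r}$. In both cases the ensemble is fragile at the chosen ordering.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
Fix a $2r$-learner and integers $K\ge2$ and $w\ge1$ such that
\begin{equation}\label{eq:params}
(r+1)w-1\le b,\qquad w=1\ \text{ or }\ w\ge\log_2K,\qquad m\le \frac{wdK^{r+1}}{16}.
\end{equation}
Put $\gamma=K^{-r}$. We will find a realizable $D$ with
\begin{equation}\label{eq:goal}
\Pr_{\cS\sim D^m}\left[\Risk^{\wk}_{\Rep_b}(\cS,D)\ge\frac{\gamma}{140}\right]\ge\frac1{140},
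\end{equation}
and choose $K$ and $w$ at the end.

\paragraph{The distribution.}
Give each copy of level $K$ a set of $P$ \emph{key slots}, where $P=K^2$ if $w=1$ and $P=K$ otherwise. Also give it $K^{2r+1}$ \emph{lock slots}, divided into $K^{r+1}$ \emph{blocks} of size $1/\gamma$. Independently, draw a clique $\theta_i$ for each copy, a uniform key type for each key slot, and a uniform lock type for each lock slot. A slot of copy $i$ with type $\tau$ holds the example $((K,i,\theta_i(\tau)),\star)$.

To sample from $D$, choose a uniform copy. With probability $\gamma$ choose a uniform key slot of it, and otherwise a uniform lock slot. Return the example in that slot. The distribution is realizable: for each $i$, the set (F3) of any fitting key and lock of $\theta_i$ contains all of $\theta_i$. We take these sets as the target. The sample $\cS$ is obtained from a sequence $\sigma$ of $m$ slots that is independent of the cliques and types.

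Let $\lambda(s)$ be the weak targeted loss, given $\cS$, of the example in slot $s$. Then $\Risk^{\wk}_{\Rep_b}(\cS,D)$ is the average, over copies $i$ and blocks $B$ of copy $i$, of
\begin{equation}\label{eq:local}
\Risk_{i,B}=\frac\gamma P\sum_{\text{key slots $s$ of copy }i}\lambda(s)\;+\;(1-\gamma)\gamma\sum_{s\in B}\lambda(s).
\end{equation}
Fix $i$ and $B$, and write $\theta=\theta_i$.

\paragraph{Few examples need to be changed.}
Let $J$ be the set of key slots of copy $i$ that occur in $\sigma$. Call $\sigma$ \emph{good} if $|J|\le K$, each slot of $J$ occurs at most $w$ times, and the slots of $B$ occur at most $w-1$ times in total. We check that $\sigma$ is good with probability at least $1/2$.

The expected number of occurrences of $B$ is at most $w/16$, so the last condition fails with probability at most $1/16$. Suppose $w=1$. The expected number of key examples in copy $i$ is at most $K/16$, so $\Pr[|J|>K]\le1/16$. Some key slot is repeated with probability at most $(K/16)^2/(2K^2)=1/512$. Now suppose $w>1$. Then $|J|\le K$ always, and each key slot has a binomial count with mean at most $w/16$. Some count exceeds $w$ with probability at most $K(e/16)^{w+1}\le K4^{-w-1}\le1/8$.

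Fix a good $\sigma$. Until further notice, all expectations are conditional on it.

\paragraph{The attacks.}
Write $a_s$ for the type of a key slot $s$. Let $Z$ consist of all cliques and all slot types except the types in $B$. Form $\cS^0$ from $\cS$ by replacing every example that came from $B$ with $(x_0,K)$, for a fixed $x_0\notin\cX_K$. Then $\cS^0$ is a function of $Z$.

Let $Q=\{s_1<\dots<s_k\}\subseteq J$ with $0\le k\le r$, and let $c\in[L]^r$. Form $\cS^{Q,c}$ from $\cS^0$ by replacing the examples from slot $s_j$ with the key $\theta(c_j)$, for each $j\le k$. In total we have changed at most $(w-1)+rw\le b$ examples, and all labels agree with the target. Define the following functions of $Z$, with probabilities over the learner's coins:
\[
\beta=\Pr[\Lrn(\cS^0)\text{ is blind}],\qquad
f(c)=\max_Q\Pr[\Lrn(\cS^{Q,c})\text{ errs on }\theta(c)],
\]
\[
\rho=\Ex_{c\in[L]^r}f(c),\qquad Y=\min\{1,\rho/\gamma\}.
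\]
Every key slot $s$ of copy $i$ has $\lambda(s)\ge\beta$. A slot $s\in B$ of type $c^s$ has $\lambda(s)\ge f(c^s)$.

\paragraph{One of the attacks succeeds.}
We show that
\begin{equation}\label{eq:dichotomy}
\Ex\beta+7\Ex Y\ge0.8.
\end{equation}
Let $I$ contain the types of the slots in $J$ and of the lock slots of copy $i$ outside $B$. It fails to be admissible with probability at most $K\cdot rK^{2r+1}/L=1/10$. Given all types and the other cliques, $\cS^0$ is a function of $\theta|_I$. Let $p_Q$ be the probability, given $Z$, that $\Lrn(\cS^0)$ is fragile at $(a_{s_1},\dots,a_{s_k})$. Lemma~\ref{lem:core} gives
\begin{equation}\label{eq:cover}
\Ex\beta+\Ex\min\Big\{1,\sum_Qp_Q\Big\}\ge0.81.
\end{equation}

Let $\bar p_Q$ be the average of $p_Q$ over $(a_s)_{s\in Q}$, with the rest of $Z$ fixed. The sample $\cS^{Q,c}$ is exactly the value that $\cS^0$ takes when $a_{s_j}=c_j$ for all $j\le k$. By the definition of fragility, $\rho\ge\frac12K^{k-r}\bar p_Q$. Equivalently,
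\begin{equation}\label{eq:pbar}
\bar p_Q\le2K^{-|Q|}\cdot\rho/\gamma.
\end{equation}
Let $\mathcal E_Q$ be the event $\bar p_Q<2K^{-|Q|}$. By~\eqref{eq:pbar}, all these events hold when $\rho<\gamma$. Hence
\[
\min\Big\{1,\sum_Qp_Q\Big\}\le\one[\rho\ge\gamma]+\sum_Qp_Q\one[\mathcal E_Q].
\]
The first term is at most $Y$. The event $\mathcal E_Q$ does not depend on $(a_s)_{s\in Q}$, so, using~\eqref{eq:pbar} again,
\[
\Ex\big[p_Q\one[\mathcal E_Q]\big]=\Ex\big[\bar p_Q\one[\mathcal E_Q]\big]\le2K^{-|Q|}\Ex Y.
\]
Finally, $\sum_QK^{-|Q|}\le(1+1/K)^K\le e$ and $1+2e<7$. Substituting in~\eqref{eq:cover} proves~\eqref{eq:dichotomy}.

\paragraph{Obtaining constant probability.}
Define
\[
X_{i,B}=\frac12\Big(\beta+\min\Big\{1,\sum_{s\in B}f(c^s)\Big\}\Big)\in[0,1].
\]
Since $\gamma\le1/2$, Equation~\eqref{eq:local} gives $\Risk_{i,B}\ge\gamma X_{i,B}$. Given $Z$, the $1/\gamma$ variables $f(c^s)$ are independent, lie in $[0,1]$ and have mean $\rho$. As $\min\{1,\sum_s f(c^s)\}\ge1-\prod_s(1-f(c^s))$, the conditional expectation of this minimum is at least
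$1-(1-\rho)^{1/\gamma}\ge1-e^{-\rho/\gamma}\ge Y/2$.
By~\eqref{eq:dichotomy},
\[
\Ex X_{i,B}\ge\tfrac12\Ex\beta+\tfrac14\Ex Y\ge\frac{0.8}{28}=\frac1{35}.
\]
Now remove the conditioning on $\sigma$, and set $X_{i,B}=0$ when $\sigma$ is not good for $(i,B)$. The average $X$ of all the $X_{i,B}$ lies in $[0,1]$ and has mean at least $1/70$. So $\Pr[X\ge1/140]\ge1/140$. The weak risk is at least $\gamma X$, and therefore some fixed choice of cliques and types satisfies~\eqref{eq:goal}.

\paragraph{Choosing the parameters.}
Let $x=(150\eps)^{-1/r}\ge r+1$ and $K=\lfloor x\rfloor$. Then $\gamma/140>\eps$, so~\eqref{eq:goal} rules out every $m$ satisfying~\eqref{eq:params}. Moreover,
\[
K^{r+1}\ge x^{r+1}\Big(1-\frac1{r+1}\Big)^{r+1}\ge\frac{\eps^{-1-1/r}}{4\cdot150^2}.
\]
For $b\ge r$, taking $w=1$ gives the first bound. If $b\ge4\log_2(1/\eps)$, then $b\ge r$, and we take $w=\lfloor(b+1)/(r+1)\rfloor$. This satisfies $w\ge b/(4r)\ge\log_2(1/\eps)/r\ge\log_2K$ and gives the second bound.
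\end{proof}

\begin{remark}[How many voters are needed]
The constant $c_0$ does not depend on $r$, so $r$ may grow with $1/\eps$. Suppose we want, for every class and every $b$, a sample complexity within a fixed power of $\log(1/\eps)$ of $b$ times the clean proper one. Theorems~\ref{thm:clean} and~\ref{thm:rep}, applied to $\cH_{1,r}$, show that this takes $\Omega(\log(1/\eps)/\log\log(1/\eps))$ voters.
\end{remark}

\subsection{Limits under adding attacks}

The attacks above erase some clean examples. For a bound on the expected risk at budget $r$, insertions are enough.

\begin{theorem}[Limits under $r$ correctly labeled insertions]\label{thm:add}
Let $m\ge d(2r)^{r+1}$. For every $2r$-learner for $\cH_{d,r}$ there is a realizable $D$ such that
\[
\Ex_{\cS\sim D^m}\big[\Risk^{\wk}_{\Add_r}(\cS,D)\big]\ge\frac1{1280}\left(\frac dm\right)^{r/(r+1)}.
\]
All inserted examples lie in the support of $D$.
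\end{theorem}

For example, with $r=1$, one inserted example forces error $\Omega(\sqrt{d/m})$ on every proper learner.

\begin{proof}
Let $x=(40m/d)^{1/(r+1)}\ge2r$, $K=\lceil x\rceil$ and $\gamma=K^{-r}$. Then $m\le dK^{r+1}/40$ and $K^r\le2x^r$, so $\gamma\ge(d/m)^{r/(r+1)}/80$. It suffices to prove a lower bound of $\gamma/16$.

Draw independent cliques $\theta_1,\dots,\theta_d$ at level $K$. The distribution $D$ picks a uniform copy $i$. It returns a uniform key of $\theta_i$ with probability $\gamma$, and a uniform lock of $\theta_i$ otherwise. It is realizable as before. We show that the expected loss on each copy is at least $\gamma/16$, on average over the cliques. Fix $i$ and write $\theta=\theta_i$.

Draw independent uniform key types $a_1,\dots,a_r$. Form $\cS^+$ by adding the keys $\theta(a_1),\dots,\theta(a_r)$ to $\cS$ and shuffling uniformly. Let $J$ be the set of positions of $\cS^+$ that hold keys of copy $i$, and let $I$ be the set of types that appear in copy $i$ of $\cS^+$.

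By Markov's inequality, with probability at least $9/10$ the sample $\cS$ has at most $K/2$ keys and at most $K^{2r+1}$ locks in copy $i$. In that case $|J|\le K$. Given these counts, $I$ is admissible with probability at least $1-rK^{2r+2}/L=9/10$.

Let $\beta$ be the probability that $\Lrn(\cS^+)$ is blind. Let $\pi_k$ be the probability that $|J|\le K$ and that, for some $k$ positions in $J$, the ensemble is fragile at every ordering of their types. Here the probabilities are over all the randomness. Lemma~\ref{lem:core} gives
\begin{equation}\label{eq:addcover}
\beta+\sum_{k=0}^r\pi_k\ge0.9^3>0.7.
\end{equation}

The weak loss is a supremum over attacks, so it is at least the average loss of any randomized attack. The expected loss on a uniform key of $\theta$ is thus at least $\beta$. Let $\rho$ be the expected loss on a uniform lock $\theta(c)$. For a fixed $k$, attack this lock by setting $a_j=c_j$ for $j\le k$ and drawing the other $a_j$ at random. The poisoned sample is distributed as $\cS^+$, and $c_{k+1},\dots,c_r$ are independent of it, of $\theta$ and of the $a_j$. Hence
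\[
\rho\ge\tfrac12K^{k-r}\Pr\big[\Lrn(\cS^+)\text{ is fragile at }(a_1,\dots,a_k)\big].
\]
The clean and the inserted keys of copy $i$ are independent uniform keys of $\theta$. So, given $\theta$, $\cS^+$ and the learner's coins, the positions of the first $k$ inserted keys form a uniform $k$-subset of $J$. The last probability is therefore at least $\pi_k/\binom Kk\ge\pi_k\,k!/K^k$. It follows that $\pi_k\le2\rho/(\gamma\,k!)$, and~\eqref{eq:addcover} yields $\beta+2e\rho/\gamma\ge0.7$. The expected loss on copy $i$ is at least
\[
\gamma\beta+(1-\gamma)\rho\ge\gamma\beta+\frac\rho2\ge\frac{0.7\gamma}{4e}\ge\frac\gamma{16}.\qedhere
\]
\end{proof}

\begin{remark}[What is not settled]
For fixed $r$, Theorem~\ref{thm:rep} and~\eqref{eq:upper} differ by a factor $O(\log(d/\eps))$ when $b\ge4\log_2(1/\eps)$, and by one more logarithm for smaller $b\ge r$. The bounds for several voters concern the strict majority rule. We do not prove them for plurality voting or for other ways of combining hypotheses. The bounds for proper learners involve no such choice.
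\end{remark}

\appendix
\section{Useful facts}\label{app}

Let $G$ be a group generated by a set $E$ of distinct non-identity involutions. For $\alpha\subseteq E$, let $G[\alpha]$ be the subgroup generated by $\alpha$. A \emph{coset cycle} of length $n\ge2$ consists of elements $g_j\in G$ and sets $\alpha_j\subseteq E$, indexed by $j\in\mathbb Z_n$, such that for every $j$,
\[
g_{j+1}\in g_jG[\alpha_j]
\qquad\text{and}\qquad
g_jG[\alpha_j\cap\alpha_{j-1}]\;\cap\; g_{j+1}G[\alpha_j\cap\alpha_{j+1}]=\emptyset.
\]
The following is the only outside result that our proofs need. We use the formulation in Definitions~3.1--3.2 and Section~5 of~\cite{Otto20}.

\begin{fact}[Otto~\cite{Otto12}]\label{fact:otto}
For every finite set $E$ and every $n_0\ge2$, there is a finite group generated by $E$, as a set of distinct non-identity involutions, that has no coset cycle of length at most $n_0$.
\end{fact}

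\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Apply Fact~\ref{fact:otto} with $E=T\times[q]$ and $n_0=4$. For $\tau\in T$, let $E_\tau=\{\tau\}\times[q]$, $H_\tau=G[E_\tau]$ and $G_\tau=G[E\setminus E_\tau]$. The vertices of type $\tau$ are the left cosets of $G_\tau$, tagged with $\tau$. Two distinct vertices are adjacent if their cosets intersect, so vertices of the same type are never adjacent. For a uniform $g\in G$, put $\theta(\tau)=gG_\tau$. These cosets all contain $g$, so they form a clique.

\emph{Part (a).} A counterexample gives four cosets $C_j$, $j\in\mathbb Z_4$, in which consecutive ones intersect and opposite ones are disjoint. Choose $g_j\in C_{j-1}\cap C_j$ and write $C_j=g_jG[\alpha_j]$. Then $g_{j+1}\in g_jG[\alpha_j]$. Also
\[
g_jG[\alpha_j\cap\alpha_{j-1}]\subseteq C_{j-1},\qquad g_{j+1}G[\alpha_j\cap\alpha_{j+1}]\subseteq C_{j+1},
\]
so these two sets are disjoint. This is a coset cycle of length $4$, a contradiction.

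\emph{Part (b).} We have $H_\tau\cap G_\tau=\{1\}$. Otherwise an element $h\ne1$ of the intersection would give the coset cycle of length $2$ with $g_0=1$, $g_1=h$, $\alpha_0=E_\tau$ and $\alpha_1=E\setminus E_\tau$.

Condition on the coset $gH_\tau$. This fixes $\theta(\tau')$ for every $\tau'\ne\tau$, because $H_\tau\subseteq G_{\tau'}$. Distinct elements of $gH_\tau$ lie in distinct cosets of $G_\tau$, so $\theta(\tau)$ is uniform on $|H_\tau|\ge q$ vertices. Averaging over the cosets that agree with given values of the other coordinates proves (b).
\end{proof}

\end{document}
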